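\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\vol}{\operatorname{vol}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\VM}{\mathcal V_M}

\title{{\Large\bfseries Sharp Mahler Volume Growth Near the Cube}\\[0.5em]
{\normalsize\itshape Optimal first-order constants on a Banach--Mazur ball and on the radial stratum}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, in every dimension, the optimal rate at which the volume product of an origin-symmetric convex body grows away from the cube $\cC_n$. The first main result states that if $d_{BM}(K,\cC_n)=1+d$ with $d\le1/(625n^5)$, then
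\[
\vol(K)\vol(K^\circ)\ge\frac{4^n}{n!}\Bigl(1+\kappa_n\,d\,\bigl(1-25\sqrt{n^5d}\,\bigr)\Bigr),
\]
where $\kappa_n=2^{1-n}$ for $n\ne3$ and $\kappa_3=\frac16$. Each $\kappa_n$ is best possible. When distance is measured by the volume of the smallest circumscribed parallelotope, the best constant is $1/(n-1)$.

The second main result treats the radial perturbations of the vertices considered by Jim\'enez Cuevas. We replace his first-order coefficient $\frac8{3(n-1)}$ by the optimal one, $2n(1-2^{n-1}/n!)/(1-2^{1-n})$, and find all extremal directions for $n\ge4$. Both results come from sharp inequalities for the error of the trapezoidal rule on convex functions on the cube.
\end{abstract}

\tableofcontents

\section{Introduction}

Mahler's problem \cite{Mahler} concerns the least value of
\[
\VM(K)=\vol(K)\vol(K^\circ)
\]
over origin-symmetric convex bodies $K\subset\mathbb R^n$. The value he predicted, $4^n/n!$, is taken at the cube $\cC_n=[-1,1]^n$, at the cross-polytope $\cO_n$, and at every Hanner polytope. The inequality and its equality cases are due to Mahler and Reisner \cite{Reisner} in the plane and to Iriyeh--Shibata \cite{IS} in dimension three. A recent OpenAI preprint \cite{OpenAI} announces both in all dimensions; we do not use it.

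Our subject is the rate of growth at the cube. Nazarov--Petrov--Ryabogin--Zvavitch \cite{NPRZ} showed that the cube is a strict local minimizer. As B\"or\"oczky--Hug \cite{BH} observed, their proof gives growth linear in the Banach--Mazur distance, with an unspecified constant on an unspecified neighbourhood. Kim \cite{Kim} extended this to Hanner polytopes. B\"or\"oczky--Makai--Meyer--Reisner \cite{BMMR} showed that the linear order is optimal and proved planar stability with constant $200$. Stability in dimension three is due to Fradelizi--Hubard--Meyer--Rold\'an-Pensado--Zvavitch \cite{FHMRZ}. Explicit coefficients are available for special families. Kim--Zvavitch \cite[Lemma~2]{KZ} obtain one of order $2^{-n}$ for subsets of the cube that contain its coordinate hyperplane sections, Shen--Dubovski \cite{SD} treat cubes with added apices, and Jim\'enez Cuevas \cite{JC} treats radial motions of the vertices.

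Here $K$ is an arbitrary origin-symmetric convex body and $n\ge2$. Put
\[
\cD(K)=\log\frac{\VM(K)}{\VM(\cC_n)},\qquad
d(K)=d_{BM}(K,\cC_n)-1,\qquad
\nu(K)=\min_{\Pi\supset K}\log\frac{\vol(\Pi)}{\vol(K)},
\]
where $\Pi$ runs over origin-symmetric parallelotopes. We prove two main results. The first, Theorem~\ref{thm:main}, says that for $d(K)\le1/(625n^5)$,
\[
\cD(K)\ge\Bigl(1-25\sqrt{n^5d(K)}\Bigr)\max\Bigl\{\kappa_n\,d(K),\ \frac{\nu(K)}{n-1}\Bigr\},
\qquad
\kappa_n=\begin{cases}2^{1-n},&n\ne3,\\ 1/6,&n=3.\end{cases}
\]
By Theorem~\ref{thm:sharp}, neither $\kappa_n$ nor $1/(n-1)$ can be increased in any dimension. Since the error is relative, the radius is polynomial in $1/n$ even though $\kappa_n$ is exponentially small. By polarity, $\kappa_n$ is also the optimal constant at $\cO_n$.

The second result concerns the radial stratum of \cite{JC}. Let $n\ge3$ and $Q_n=\{\pm1\}^n$, let $\mathbf1^\perp$ be the space of even functions $c:Q_n\to\mathbb R$ of mean zero, and put
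\[
P(c)=\conv\{(1+c_q)q:q\in Q_n\}.
\]
The Mahler theorem of \cite{JC} rests on the bound $\vol(P(c))-2^n\ge\frac8{3(n-1)}\|c\|_\infty-O(\|c\|_\infty^2)$, and Problem~3 there asks for the best coefficient when $n\ge4$. Theorem~\ref{thm:radial} shows that it is
\[
a_n^*=2n\,\frac{1-2^{n-1}/n!}{1-2^{1-n}},\qquad
a_3^*=\frac83,\quad a_4^*=\frac{128}{21},\quad a_5^*=\frac{416}{45}.
\]
For large $n$ this exceeds the earlier coefficient by a factor of about $\frac34n^2$.

\paragraph{Relation to earlier methods.}
The pocket functional $\Phi$ and its lower bound by mixed differences are taken from \cite{JC}, where they are applied to envelopes of vertex data. In that setting $\Phi$ is essentially the support function of the secondary polytope of the cube \cite{GKZ}. From \cite{NPRZ} we take the normalization by a minimal parallelotope and the way of inscribing a cube from one point near each vertex. Gaining polar volume from an added pyramid is used in \cite{NPRZ,KZ}. Cutting a cube into pyramids and simplices is a standard source of Hermite--Hadamard inequalities; see \cite{NW}. The new ingredients are the sharp inequalities of Lemma~\ref{lem:antipodal} and Theorem~\ref{thm:pocket}, and a passage from convex bodies to these inequalities that preserves the constants.

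\subsection{A boundary-layer warning}

Throughout, $u=(1,\dots,1)$. On the radial stratum, $2^n\cD$ is to first order the sum of the pocket functionals of the gauge $\|\cdot\|_K$ over the facets of the cube. This fails for general bodies. For
\begin{equation}\label{eq:trunc}
K_s=\{x\in\cC_n:|\langle x,u\rangle|\le n/(1+s)\}
\end{equation}
that sum is $2ns+o(s)$, whereas $2^n\cD(K_s)\le2s$. The gauge differs from $\|\cdot\|_\infty$ only in thin layers at $\pm u$, and each layer is counted by $n$ facets. We shall therefore read the gauge on slightly contracted facets and record what is lost at each vertex by a separate number.

\section{Contact position}

For a matrix, $\|Y\|$ is the operator norm on $\ell_\infty^n$, that is, the largest $\ell_1$-norm of a row. We say that $K$ is in \emph{contact position} if $\cO_n\subset K\subset\cC_n$, and we then write
\[
\delta_q=\|q\|_K-1,\qquad\delta(K)=\max_{q\in Q_n}\delta_q\ge d(K).
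\]

\begin{lemma}[Almost isometries]\label{lem:iso}
Let $0\le s\le1/(20n)$, $\|Y\|\le1+s$ and $|\det Y|\ge1$. After a signed permutation of the rows, $\|Y-I\|\le4ns$.
\end{lemma}

\begin{proof}
For a row $y$, Hadamard's inequality gives $\|y\|_2\ge(1+s)^{1-n}$. Hence $\|y\|_\infty\ge\|y\|_2^2/\|y\|_1\ge1-(2n-1)s$, and $y$ is within $\ell_1$-distance $4ns$ of some $\pm e_j$. If two rows had the same index $j$, adding or subtracting them would give $|\det Y|\le8ns(1+s)^{n-1}<1$.
\end{proof}

\begin{lemma}[Minimal parallelotope]\label{lem:position}
Let $(1+s)^{-1}\cC_n\subset K\subset\cC_n$ with $0\le s\le1/(20n)$, and let $Y$ maximize $|\det Y|$ among matrices with rows in $K^\circ$. After a signed permutation of the rows, $\|Y-I\|\le3s$. The body $YK$ is in contact position and $\delta(YK)\le5s$.
\end{lemma}

\begin{proof}
Since $\cO_n\subset K^\circ\subset(1+s)\cO_n$, Lemma~\ref{lem:iso} lets us assume $\|Y-I\|\le\frac15$, so that $\|Y^{-1}-I\|\le\frac14$. Let $x_i=Y^{-1}e_i$. Replacing the $i$th row by $y\in K^\circ$ multiplies the determinant by $\langle y,x_i\rangle$. By maximality $x_i\in K$, and so $\cO_n\subset YK\subset\cC_n$.

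Put $r=\sum_{j\ne i}|Y_{ij}|$. As $x_i\in\cC_n$, we have $1=(Yx_i)_i\le Y_{ii}+r/4$, while $Y_{ii}+r\le1+s$. Thus $r\le4s/3$ and $|Y_{ii}-1|\le s$. Finally, $\|q\|_{YK}=\|Y^{-1}q\|_K\le(1+s)/(1-3s)\le1+5s$.
\end{proof}

\section{The pocket functional of a convex function}

In this section $f$ is a continuous convex function on $\cC_m$, $m\ge1$. For a probability measure $\mu$ on $Q_m$ with barycentre $\bar\mu$, define
\[
\Phi(f)=\sum_{q\in Q_m}f(q)-\int_{\cC_m}f,\qquad
J_\mu(f)=\int f\,d\mu-f(\bar\mu),\qquad
\omega(f)=\max_\mu J_\mu(f).
\]
The \emph{corner} $\Delta_v$ is the simplex spanned by a vertex $v$ and its $m$ neighbours. Let $L_v$ be the affine function that agrees with $f$ at these $m+1$ points, and put
\[
\Gamma_v(f)=\int_{\Delta_v}(L_v-f)\ge0,\qquad
\epsilon_m=\frac{\vol(\Delta_v)}{m+1}=\frac{2^m}{(m+1)!}.
\]
Thus $\epsilon_1=1$, $\epsilon_2=\frac23$, $\epsilon_3=\frac13$ and $(m+1)\epsilon_m=2\epsilon_{m-1}$. The quantities $\Phi,J_\mu,\omega,\Gamma_v$ do not change when an affine function is added to $f$. We use the same notation on faces. The \emph{level} of a vertex is its number of negative coordinates, and $u^{(i)}$, $u^{(ij)}$ are obtained from $u$ by changing the indicated signs.

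\subsection{Cones, corners, and squares}

\begin{lemma}[Elementary bounds]\label{lem:elem}
Let $\lambda_q(x)=\prod_j(1+q_jx_j)/2$.
\begin{enumerate}
\item[(a)] $f\le\sum_q\lambda_qf(q)$ and $\Phi(f)\ge0$.
\item[(b)] For $x\in\cC_m$, with $G$ running over the facets,
\[
(m+1)\int_{\cC_m}f\le2^mf(x)+\sum_G\operatorname{dist}(x,G)\int_Gf.
\]
In particular $(m+1)\Phi(f)\ge\sum_qf(q)-2^mf(0)$.
\item[(c)] $\Gamma_v(f)\ge\epsilon_m(L_v(x)-f(x))$ for $x\in\Delta_v$.
\item[(d)] If $m=2$, then $\Phi(f)=\frac13\sum_qq_1q_2f(q)+\Gamma_u(f)+\Gamma_{-u}(f)$. For all $m\ge2$ and $j\ne k$, $\Phi(f)\ge\frac13\bigl|\sum_qq_jq_kf(q)\bigr|$.
\item[(e)] Some affine function $\ell$ satisfies $\ell\le f\le\ell+\omega(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use convexity in each variable and $\int\lambda_q=1$.

(b) On a pyramid $S$ with apex $x$, base $B$ and height $h$, convexity along segments issuing from $x$ gives
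\begin{equation}\label{eq:pyramid}
(m+1)\int_Sf\le\vol(S)f(x)+h\int_Bf.
\end{equation}
Sum over the facets. For the last claim take $x=0$ and apply (a) on each facet.

(c) Apply \eqref{eq:pyramid} to $f-L_v\le0$ on the pyramids joining $x$ to the facets of $\Delta_v$.

(d) The identity follows by integrating over $\cC_2=\Delta_u\cup\Delta_{-u}$. Together with its mirror image it gives the inequality for $m=2$. In general, (a) in the other $m-2$ variables shows that $\Phi(f)\ge\sum_G\Phi(f|_G)$, where $G$ runs over the squares with free coordinates $j,k$.

(e) The function $U(x)=\max\{\int f\,d\mu:\bar\mu=x\}$ is concave, and $U-\omega(f)\le f\le U$. Separate $U-\omega(f)$ from $f$ by an affine function.
\end{proof}

\subsection{Two opposite corners}

\begin{lemma}[Antipodal inequality]\label{lem:antipodal}
For $m\ge2$,
\begin{equation}\label{eq:antipodal}
\Phi(f)-\Gamma_u(f)\ge(1-\epsilon_m)\bigl(f(u)+f(-u)-2f(0)\bigr).
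\end{equation}
If $m\ge4$, $f\ge0$ and $f(0)=0$, then also
\begin{equation}\label{eq:twovertex}
\Phi(f)-\Gamma_u(f)\ge(1-\epsilon_m)f(u)+\epsilon_m\max_{q\in Q_m\setminus\{u\}}f(q).
\end{equation}
\end{lemma}

\begin{proof}
For $m=2$, combine the identity in Lemma~\ref{lem:elem}(d) with part (c) for $v=-u$, $x=0$. Let $m\ge3$, assume \eqref{eq:antipodal} in dimension $m-1$, and write $\epsilon=\epsilon_m$, $\epsilon'=\epsilon_{m-1}$. Subtracting a supporting affine function, we may assume $f\ge0=f(0)$. Let $s_k$ be the sum of $f$ over the vertices of level $k$, and put
\[
X=s_0+s_m,\quad Y=s_1+s_{m-1},\quad Z=\sum_{k=2}^{m-2}s_k,\quad W=\sum_{i=1}^m\bigl(f(e_i)+f(-e_i)\bigr).
\]
Removing $\Delta_u$ and $\Delta_{-u}$ leaves the polytope $R=\{x\in\cC_m:|\langle x,u\rangle|\le m-2\}$. For the facet $G=\{x_i=1\}$ of the cube, $G\cap R$ is $G$ with its corner at $u$ removed. The induction hypothesis on $G$ therefore reads
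\[
\int_{G\cap R}f\le\sum_{q\in G\cap Q_m}f(q)-\epsilon'\Bigl(f(u)+\sum_{j\ne i}f(u^{(j)})\Bigr)
-(1-\epsilon')\bigl(f(u)+f(-u^{(i)})-2f(e_i)\bigr).
\]
Adding these inequalities and their reflections in the origin, we get
\[
\sum_G\int_{G\cap R}f\le\bigl(m-1-(m-2)\epsilon'\bigr)Y+mZ+2(1-\epsilon')W.
\]
Now cut $R$ into pyramids with apex $0$. Besides those over the sets $G\cap R$, which have height one, there are two simplices over the inner facets of $\Delta_{\pm u}$. Each has volume $\frac{m-2}2\vol(\Delta_u)$, so together they contribute at most $\frac{m-2}2\epsilon Y=\frac{m-2}{m+1}\epsilon'Y$. By \eqref{eq:pyramid},
\[
(m+1)\int_Rf\le(m-1)Y+mZ+2(1-\epsilon')W.
\]
The integral of $f$ over the two corners is $\epsilon(X+Y)-\Gamma_u(f)-\Gamma_{-u}(f)$. Hence
\begin{equation}\label{eq:remainder}
\Phi(f)-\Gamma_u(f)\ge(1-\epsilon)X+\Theta,\qquad
\Theta=\frac{2(1-\epsilon')(Y-W)+Z}{m+1}.
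\end{equation}
The convex combinations
\[
e_i=\frac1{2(m-2)}\sum_{j\ne i}u^{(j)}+\frac{m-3}{2(m-2)}\bigl(-u^{(i)}\bigr)
\]
and their negatives give $W\le Y$. So $\Theta\ge Z/(m+1)\ge0$, which proves \eqref{eq:antipodal}.

Let $m\ge4$, so that $\epsilon'\le\frac13$. Then $\Theta\ge Z/(m+1)\ge\epsilon Z$. Also $e_i$ is the midpoint of $u^{(j)}$ and $-u^{(ij)}$, and averaging over $j\ne i$ gives
\[
W\le\frac Y2+\frac{s_2+s_{m-2}}{m-1}.
\]
The quantity $2(1-\epsilon')(s_2+s_{m-2})/(m-1)$ equals $\frac89Z$ for $m=4$ and is at most $Z$ for $m\ge5$. Therefore $\Theta\ge(1-\epsilon')Y/(m+1)\ge\epsilon Y$. Since $\Theta\ge\epsilon\max\{Y,Z\}$ and $1-\epsilon\ge\epsilon$, \eqref{eq:remainder} implies \eqref{eq:twovertex}.
\end{proof}

\subsection{Sharp coercivity}

\begin{theorem}[Pocket inequality]\label{thm:pocket}
Let $\gamma_2=\frac23$ and $\gamma_m=1$ for $m\ne2$. Every continuous convex function on $\cC_m$ satisfies $\Phi(f)\ge\gamma_m\,\omega(f)$.
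\end{theorem}

\begin{proof}
Fix $\mu$ and write $x=\bar\mu$. The case $m=1$ is Lemma~\ref{lem:elem}(c).

For $m=2$, subtract an affine function and reflect so that $f(q)=\alpha q_1q_2$ on $Q_2$ with $\alpha\ge0$. Choose $v\in\{u,-u\}$ with $x\in\Delta_v$. Then $\int f\,d\mu-L_v(x)\le2\alpha$, and Lemma~\ref{lem:elem}(c),(d) give $\frac23J_\mu(f)\le\frac43\alpha+\Gamma_v(f)\le\Phi(f)$.

The case $m=3$ is proved in Appendix~\ref{app:three}.

Let $m\ge4$. We may assume that $f\ge0=f(0)$ and that $M=f(u)$ is the largest vertex value. Put $M'=\max_{q\ne u}f(q)$ and $\theta=1-\mu(u)$. Then
\[
J_\mu(f)\le(1-\theta)M+\theta M'-f(x).
\]
If $\theta\ge\epsilon_m$, this is at most $(1-\epsilon_m)M+\epsilon_mM'$, and \eqref{eq:twovertex} finishes the proof. Suppose $\theta<\epsilon_m$. The mean level under $\mu$ is at most $m\theta$, and $m\theta<m\epsilon_m\le1$. So $x\in\Delta_u$, and its barycentric coordinate at $u$ is at least $1-m\theta$. By Lemma~\ref{lem:elem}(c),
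\[
\Gamma_u(f)\ge\epsilon_m\bigl((1-m\theta)M-f(x)\bigr)\ge(\epsilon_m-\theta)M-f(x).
\]
Adding \eqref{eq:twovertex} gives $\Phi(f)\ge(1-\theta)M+\epsilon_mM'-f(x)\ge J_\mu(f)$.
\end{proof}

\section{Metric comparison and the total defect}

In this section and the next, $K$ is in contact position and $\delta=\delta(K)$ satisfies $0<\delta\le1/(125n^5)$. Set
\[
\eta=\sqrt{\delta/n},\qquad\tau=n\eta=\delta/\eta,\qquad\text{so that}\qquad\delta\le\eta\le\tau\le\frac1{11n^2}.
\]
We have $\|x\|_\infty\le\|x\|_K\le(1+\delta)\|x\|_\infty$ and $\|e_i\|_K=1$. Dually, every $y\in K^\circ$ has $\|y\|_1\le1+\delta$ and $\|y\|_\infty\le1$.

\begin{definition}[Facet profiles and vertex gaps]
On the facet $F=F_{i,\sigma}=\{x\in\cC_n:x_i=\sigma\}$, $\sigma=\pm1$, put
\[
f_F(x)=\|(1-\eta)x+\eta\sigma e_i\|_K-1.
\]
For $q\in Q_n$ put
\[
a_{q,i}=f_{F_{i,q_i}}(q),\qquad p_q=q-\sum_ia_{q,i}\,q_ie_i,\qquad g_q=\max\{\|p_q\|_K-1,\,0\}.
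\]
The \emph{total defect} of $K$ is $H=\sum_F\Phi(f_F)+\sum_qg_q$.
\end{definition}

Each $f_F$ is convex and vanishes at the centre of $F$. The values of $f_F$ and the numbers $g_q$ lie in $[0,\delta]$, and $f_{-F}(-x)=f_F(x)$, $g_{-q}=g_q$. With $\Lambda=\sum_q(g_q+\sum_ia_{q,i})$ we have
\begin{equation}\label{eq:Lambda}
\Lambda=H+\sum_F\int_Ff_F,\qquad\sum_q\delta_q\le\Lambda\le nH.
\end{equation}
The first inequality follows from $\|q\|_K\le\|p_q\|_K+\sum_ia_{q,i}$. The second is Lemma~\ref{lem:elem}(b) with $m=n-1$.

\begin{proposition}[The defect controls the distance]\label{prop:metric}
$H\ge2\gamma_{n-1}\bigl(d(K)-4\delta^2\bigr)$.
\end{proposition}

\begin{proof}
Put $\omega=\max_F\omega(f_F)$, $g=\max_qg_q$ and $d=d(K)$; all three are at most $\delta$. Central symmetry and Theorem~\ref{thm:pocket} give $H\ge2\gamma_{n-1}(\omega+g)$. It remains to show $d\le\omega+g+4\delta^2$.

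Write $f_i=f_{F_{i,+}}$. By Lemma~\ref{lem:elem}(e) there are linear functionals $\ell_i$ on $\mathbb R^n$ with $\ell_i\le f_i\le\ell_i+\omega$ on $F_{i,+}$. Then $|\ell_i|\le\delta$ on $F_{i,+}$, hence on $\cC_n$. Define $S$ by $(Sx)_i=x_i+\ell_i(x)$.

Let $x\in K$. If $x_i\le1-\delta$, then $(Sx)_i\le1$. Otherwise let $z=x+(1-x_i)e_i\in F_{i,+}$. The triangle inequality gives $f_i(z)\le1-x_i$, so
\[
(Sx)_i=x_i+\ell_i(z)-(1-x_i)\ell_i(e_i)\le1+\delta^2.
\]
Thus $SK\subset(1+\delta^2)\cC_n$.

Next, $\|p_q-q\|_\infty\le\delta$ and $f_i(q_iq)=a_{q,i}$, whence
\[
q_i(Sp_q)_i\ge1-a_{q,i}+\ell_i(q_iq)-\delta^2\ge1-\omega-\delta^2.
\]
Put $r=(1-\omega-\delta^2)/(1+g)$. Given $y\in\mathbb R^n$, choose $q$ with all $q_iy_i\ge0$. The point $Sp_q/(1+g)$ belongs to $SK$, so the support function of $SK$ at $y$ is at least $r\|y\|_1$. Thus $r\cC_n\subset SK$. The two inclusions give $(1+d)(1-\omega-\delta^2)\le(1+\delta^2)(1+g)$, and therefore $d\le\omega+g+4\delta^2$.
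\end{proof}

\section{The polar increment at a vertex}

Let $\Sigma=\conv\{e_1,\dots,e_n\}$, with normalized Lebesgue measure $dt$, and let $h_K$ be the support function of $K$. For $q\in Q_n$ the function
\[
k_q(t)=1-h_K(q_1t_1,\dots,q_nt_n)
\]
is concave and nonnegative on $\Sigma$.

\begin{proposition}[Prism and pyramid]\label{prop:polar}
For every $q\in Q_n$,
\[
n\int_\Sigma k_q\,dt\ge(1-9n\tau)\Bigl(g_q+\sum_ia_{q,i}\Bigr).
\]
\end{proposition}

\begin{proof}
After a reflection $q=u$. We drop the index $q$ and write $a=(a_1,\dots,a_n)$.

Suppose that $y\in K^\circ$ satisfies $\langle y,x\rangle\ge1$ for some $x\in[0,1]^n$. Split $y=y^+-y^-$ into positive and negative parts. Then $1\le\|y^+\|_1\le1+\delta$ and $\|y^-\|_1\le\delta$. Since $h_K(y^+)\le1+\|y^-\|_1$, the point $t(y)=y^+/\|y^+\|_1\in\Sigma$ satisfies
\begin{equation}\label{eq:ky}
k(t(y))\ge\frac{\langle y,u\rangle-1}{\|y^+\|_1}.
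\end{equation}

\emph{Step 1: a prism.} For each $i$ choose $y\in K^\circ$ with $\langle y,(1-\eta)u+\eta e_i\rangle=1+a_i$, and set $t^i=t(y)$. The defining equation says that
\[
(1-\eta)\bigl(\langle y,u\rangle-1\bigr)=a_i+\eta(1-y_i).
\]
As $y_i\le1$ and $(1-\eta)(1+\delta)\le1$, \eqref{eq:ky} gives $k(t^i)\ge a_i$. The left side is at most $\delta$, so $y_i\ge1-\tau$ and $t^i_i\ge1-2\tau$. The matrix $M$ with rows $t^i$ thus satisfies
\[
\|M-I\|\le4\tau,\qquad\|M^{-1}-I\|\le8\tau,\qquad|\det M|\ge(1-4\tau)^n\ge1-4n\tau.
\]
Let $L(t)=\langle M^{-1}a,t\rangle$, so that $L(t^i)=a_i$. The convex set $\Omega=\{(t,z):t\in\Sigma,\ 0\le z\le k(t)\}$ has measure $\int k\,dt$. It contains the truncated prism $\{0\le z\le L(t)\}$ over $\conv\{t^1,\dots,t^n\}$, whose measure is $\frac1n|\det M|\sum_ia_i$. This settles the case $g=0$.

\emph{Step 2: a pyramid.} If $g>0$, choose $y\in K^\circ$ with $\langle y,p\rangle=1+g$ and set $t^*=t(y)$. Since $p=u-a$, \eqref{eq:ky} gives
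\[
k(t^*)\ge\frac{g+\langle y,a\rangle}{\|y^+\|_1}
\ge\langle t^*,a\rangle+\frac g{1+\delta}-\delta\|a\|_\infty
\ge L(t^*)+(1-\tau)g-9\tau\|a\|_\infty.
\]
If $k(t^*)>L(t^*)$, then $\Omega$ also contains the pyramid with apex $(t^*,k(t^*))$ over the top face of the prism. It lies above the graph of $L$ and has measure $\frac1n|\det M|(k(t^*)-L(t^*))$. In either case
\[
n\int_\Sigma k\,dt\ge|\det M|\Bigl(\sum_ia_i+k(t^*)-L(t^*)\Bigr)
\ge(1-4n\tau)(1-9\tau)\Bigl(g+\sum_ia_i\Bigr).
\]
Finally, $4n+9\le9n$.
\end{proof}

\section{Mahler stability on a Banach--Mazur ball}

Note that $\kappa_n=2^{1-n}\gamma_{n-1}$.

\begin{theorem}[Mahler increment near the cube]\label{thm:main}
Let $n\ge2$ and let $K\subset\mathbb R^n$ be an origin-symmetric convex body with $d(K)\le1/(625n^5)$. Then
\[
\cD(K)\ge\Bigl(1-25\sqrt{n^5d(K)}\Bigr)\max\Bigl\{\kappa_n\,d(K),\ \frac{\nu(K)}{n-1}\Bigr\}.
\]
\end{theorem}

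\begin{proof}
We may assume $d=d(K)>0$. The quantities $\cD,d,\nu$ are linear invariants, so by Lemma~\ref{lem:position} we may take $K$ in contact position with $0<\delta\le5d$. Put $\xi=n^2\tau=\sqrt{n^5\delta}<\frac1{11}$.

The ratio $\vol(K)/2^n$ is the mean of $\|x\|_K^{-n}$ over $\partial\cC_n$, and $\vol(K^\circ)/\vol(\cO_n)$ is the mean of $h_K^{-n}$ over $\partial\cO_n$. Jensen's inequality and $\log r\le r-1$ give
\[
2^n\log\frac{2^n}{\vol(K)}\le\sum_F\int_F\bigl(\|x\|_K-1\bigr),\qquad
2^n\log\frac{\vol(K^\circ)}{\vol(\cO_n)}\ge\sum_qn\int_\Sigma k_q\,dt.
\]
Let $F'$ be the facet $F$ contracted by the factor $1-\eta$ about its centre. The integral of $\|x\|_K-1$ over $F'$ is at most $\int_Ff_F$. On $F\setminus F'$ we use Lemma~\ref{lem:elem}(a), noting that each $\lambda_q$ has integral $1-(1-\eta)^{n-1}\le\tau$ there. Every vertex lies in $n$ facets, so \eqref{eq:Lambda} yields
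\begin{equation}\label{eq:primal}
2^n\log\frac{2^n}{\vol(K)}\le\sum_F\int_Ff_F+n\tau\sum_q\delta_q\le(1+n\tau)\Lambda-H.
\end{equation}
By Proposition~\ref{prop:polar}, the polar sum is at least $(1-9n\tau)\Lambda$. Subtracting and using $\Lambda\le nH$, we obtain
\begin{equation}\label{eq:DH}
2^n\cD(K)\ge H-10n\tau\Lambda\ge(1-10\xi)H.
\end{equation}

Write $t=\sqrt{n^5d}\le\frac1{25}$. Then $\xi\le\sqrt5\,t$ and $4\delta^2\le100d^2\le td/8$. Proposition~\ref{prop:metric} and \eqref{eq:DH} give
\[
\cD(K)\ge(1-10\sqrt5\,t)(1-t/8)\,\kappa_nd\ge(1-25t)\,\kappa_nd.
\]
From \eqref{eq:primal} and $\Lambda\le nH$ we also have $2^n\nu(K)\le(n-1+\xi)H$. With \eqref{eq:DH} this gives $\cD(K)\ge(1-11\xi)\nu(K)/(n-1)$, and $11\sqrt5<25$.
\end{proof}

The metric used in \cite{JC} is $d_{GL}(K,\cC_n)=\inf_{T\in GL(n)}d_H(TK,\cC_n)$. Rescaling an optimal Banach--Mazur position shows that $d_{GL}(K,\cC_n)\le\frac12\sqrt n\,d(K)$. So Theorem~\ref{thm:main} also gives explicit linear growth in $d_{GL}$ for all origin-symmetric bodies near the cube.

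\section{The radial stratum}

From here on, implied constants may depend on $n$. In this section $n\ge3$. For $c\in\mathbf1^\perp$ and a facet $F$ of $\cC_n$, let $\varphi_F$ be the convex envelope of the vertex values $-c_q$:
\[
\varphi_F(x)=\min\Bigl\{-\int c\,d\mu:\ \mu\text{ a probability measure on }F\cap Q_n,\ \bar\mu=x\Bigr\}.
\]
Then $\cH_n(c)=\sum_F\Phi(\varphi_F)$ is the pocket sum of \cite{JC}. The lower bound in the first formula below, and the second formula, are proved there. We give a short proof of the whole statement.

\begin{lemma}[Exact first jet]\label{lem:jet}
For $c\in\mathbf1^\perp$ with $\rho=\|c\|_\infty<1/(n-1)$,
\[
\vol(P(c))=2^n+\cH_n(c)+O(\rho^2),\qquad\vol(P(c)^\circ)=\frac{2^n}{n!}+O(\rho^2).
\]
Moreover $\|x\|_{P(c)}=1+\varphi_F(x)+O(\rho^2)$ for $x\in F$.
\end{lemma}

\begin{proof}
Let $\langle y,\cdot\rangle=1$ define a facet of $P(c)$, and let $y_i$ be a coordinate of largest modulus. We have $\|y\|_1\le1/(1-\rho)$. If $q_iy_i<0$, then
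\[
\langle y,q\rangle\le\frac{1-2/n}{1-\rho}<\frac1{1+\rho},
\]
so $(1+c_q)q$ is not on the facet. Hence each facet of $P(c)$ lies in the cone over a single facet of the cube. A relative interior point $x$ of $F$ therefore has a representation $x=\bar\mu$, with $\mu$ on $F\cap Q_n$, for which $\|x\|_{P(c)}=\int(1+c)^{-1}d\mu$. For every other representation the triangle inequality gives ``$\le$''. So the gauge on $F$ is the convex envelope of the values $(1+c_q)^{-1}=1-c_q+O(\rho^2)$. This proves the last claim. The first follows from $\vol(P(c))=\frac1n\sum_F\int_F\|x\|_{P(c)}^{-n}$ and $\sum_qc_q=0$.

On the facet of $\cO_n$ with normal $q$, the support function of $P(c)$ equals $1+c_q$ wherever all $|y_j|\ge\rho$. The rest of the facet has relative measure $O(\rho)$, and the support function is $1+O(\rho)$ there. Thus the mean of $h_{P(c)}^{-n}$ over $\partial\cO_n$ is $1+O(\rho^2)$.
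\end{proof}

\begin{theorem}[Sharp coefficient on the stratum]\label{thm:radial}
For $n\ge3$ and $c\in\mathbf1^\perp$,
\[
\cH_n(c)\ge a_n^*\|c\|_\infty,\qquad a_n^*=2n\,\frac{1-\epsilon_{n-1}}{1-2^{1-n}},
\]
and, as $c\to0$,
\[
\VM(P(c))-\VM(\cC_n)=\frac{2^n}{n!}\,\cH_n(c)+O(\|c\|_\infty^2).
\]
The inequality is an equality for the nonnegative multiples of $2^{1-n}-\mathbf1_{\{v,-v\}}$, $v\in Q_n$. For $n\ge4$ there are no other equality cases.
\end{theorem}

\begin{proof}
The expansion follows from Lemma~\ref{lem:jet}. Put $m=n-1$. On $\cC_m$, the convex envelope of the indicator of a vertex is affine on the corner at that vertex and zero elsewhere, so its pocket functional is $1-\epsilon_m$. Each facet of $\cC_n$ contains exactly one of $\pm v$, and the asserted equality follows.

For $n=3$, $c$ is a linear combination of $q_1q_2$, $q_1q_3$ and $q_2q_3$. Lemma~\ref{lem:elem}(d) bounds $\cH_3(c)$ below by $\frac83$ times the sum of the moduli of the coefficients, as in \cite{JC}.

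Let $n\ge4$ and $b=-c\ne0$. After a reflection, $\|b\|_\infty=|b(u)|$. Let $b_k$ be the mean of $b$ over level $k$ of $Q_n$. Then $b_k=b_{n-k}$ and $\sum_k\binom nkb_k=0$. Write $F_i=F_{i,+}$ and $\varphi_i=\varphi_{F_i}$, and put
\[
\bar\Phi=\frac1n\sum_i\Phi(\varphi_i)=\frac{\cH_n(c)}{2n},\qquad z=\frac1n\sum_i\varphi_i(e_i).
\]
We must show that $\bar\Phi\ge(1-\epsilon_m)\frac{2^m}{2^m-1}|b_0|$.

\emph{Step 1: $b_0>0$.} Averaging \eqref{eq:antipodal} over the facets $F_i$ gives
\begin{equation}\label{eq:avg}
\bar\Phi\ge(1-\epsilon_m)(b_0+b_m-2z).
\end{equation}
On $\{1,\dots,m\}$ consider the law $\pi'_k=\binom nk/(2^n-2)$, of mean $(m+1)/2$, and the law $\pi''$ carried by $\{1,m\}$ with mean $(m-1)/2$. The latter exists because $m\ge3$. Let $\mu_i$ spread the mass $\frac12(\pi'_k+\pi''_k)$ evenly over the vertices of level $k$ in $F_i$. Its mean level is $m/2$, so $\bar\mu_i=e_i$ and
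\begin{equation}\label{eq:jensen}
\varphi_i(e_i)\le\int b\,d\mu_i.
\end{equation}
Averaging over $i$ and using $b_1=b_m$, we get
\[
2z\le\sum_k(\pi'_k+\pi''_k)b_k=-\frac{b_0}{2^m-1}+b_m.
\]
Substitution in \eqref{eq:avg} gives the required bound.

\emph{Step 2: $b_0<0$.} We show that the inequality is strict. Let $\hat b_{jk}=2^{-n}\sum_qq_jq_kb(q)$, and let $\beta$ be the average of these numbers over $j\ne k$. The vertex sum of $b$ is $0$ on $F_i$ and $-2^{m-1}\hat b_{ij}$ on $F_i\cap F_{j,-}$. Apply Lemma~\ref{lem:elem}(b) on $F_i$ with $x=u$, bound the facet integrals by part (a), and average over $i$. The result is
\begin{equation}\label{eq:outward}
2^m|b_0|\le(m+1)\bar\Phi-2^mm\beta.
\end{equation}
Lemma~\ref{lem:elem}(d) gives $-2^m\beta\le3\bar\Phi$, so $2^m|b_0|\le(4m+1)\bar\Phi$. This suffices for $m\ge4$, because $(4m+1)(1-\epsilon_m)<2^m-1$. Indeed, for $m=4$ this reads $\frac{221}{15}<15$, and for $m\ge5$ already $4m+1<2^m-1$.

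For $m=3$ we have $\beta=(b_0-b_2)/8$ and $b_0+4b_1+3b_2=0$, so $b_0+b_3=b_0+b_1=6\beta$. Lemma~\ref{lem:elem}(b) and convexity on the diagonal of $F_i$ through $u$ give $\bar\Phi\ge-2z\ge-(b_0+b_3)=-6\beta$. Now \eqref{eq:outward} yields $\bar\Phi\ge|b_0|>\frac{16}{21}|b_0|$.

\emph{Step 3: equality.} Equality forces $b_0>0$ and equality in \eqref{eq:jensen} for all $i$. The measure $\mu_i$ charges every vertex of $F_i$ other than $u$. So an affine function $\ell_i$ supporting $\varphi_i$ at $e_i$ agrees with $b$ at all these vertices. Since $n\ge4$, the face $F_i\cap F_j$ contains a square through $u$, and hence $\ell_i(u)=\ell_j(u)$. Replace $b(\pm u)$ by this common value. The new function is even and affine on every facet. Its mixed second differences vanish, so it is affine on $Q_n$, and being even it is constant. Thus $b$ is constant off $\{\pm u\}$, which gives the stated form of $c$.
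\end{proof}

\section{Extremal families}

\begin{theorem}[Optimality of both constants]\label{thm:sharp}
For every $n\ge2$, with $K$ ranging over origin-symmetric convex bodies that are not parallelotopes,
\[
\liminf_{d(K)\to0}\frac{\cD(K)}{d(K)}=\kappa_n,\qquad
\liminf_{d(K)\to0}\frac{\cD(K)}{\nu(K)}=\frac1{n-1}.
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives the lower bounds. For the upper bounds we use families with $\|\cdot\|_K=(1+O(s))\|\cdot\|_\infty$ as $s\downarrow0$. For such a body $d=d(K)=O(s)$. Choose $T$ with
\begin{equation}\label{eq:T}
\|x\|_K\le\|Tx\|_\infty\le(1+d)\|x\|_K.
\end{equation}
Then $\|T\|\le1+O(s)$ and $|\det T|\ge1-O(s)$. Applying Lemma~\ref{lem:iso} to a multiple of $T$, we may assume $T=I+O(s)$.

\emph{A truncated pair of vertices.} Let $K$ be the body \eqref{eq:trunc}. For small $s$ its polar is $\cO_n$ with two pyramids of volume $s/n!$ attached. Since $\vol(K)\le2^n$, we get $\cD(K)\le2^{1-n}s$. As $\|u\|_K=1+s$, some index $i$ has $(Tu)_i\ge1+s$. The point $z=u-2s(u-e_i)$ belongs to $K$, so
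\[
1+d\ge(Tz)_i=(Tu)_i-2s\sum_{j\ne i}T_{ij}\ge1+s-O(s^2).
\]
This proves the first formula for $n\ne3$.

\emph{A folded pair of squares.} Let $n=3$ and $K=P(c)$ with $c_q=sq_1q_2$. On $F_{3,\pm}$ the envelope is $s(|x_1-x_2|-1)$, and on the other facets it is affine. Thus $\cH_3(c)=\frac83s$, and Lemma~\ref{lem:jet} gives $\cD(K)=s/3+O(s^2)$. At $x=e_3$, \eqref{eq:T} and Lemma~\ref{lem:jet} give $T_{33}\le1+d-s+O(s^2)$. Let $x^\pm=e_3\pm(1-Cs)(e_1-e_2)$, with a constant $C$ so large that $\|Tx^\pm\|_\infty=(Tx^\pm)_3$. Then
\[
T_{33}=\tfrac12\bigl((Tx^+)_3+(Tx^-)_3\bigr)\ge\tfrac12\bigl(\|x^+\|_K+\|x^-\|_K\bigr)=1+s+O(s^2).
\]
Hence $d\ge2s-O(s^2)$ and $\cD(K)/d\le\frac16+O(s)$.

\emph{A pair of apices.} Let $K=\conv(\cC_n\cup\{\pm(1+s)e_1\})$. Then $\vol(K)=2^n(1+s/n)$ and $K^\circ\subset\cO_n$, so $\cD(K)\le s/n$. A minimal circumscribed parallelotope is $Y^{-1}\cC_n$, where $Y$ maximizes $|\det Y|$ among matrices with rows in $K^\circ$. Lemma~\ref{lem:position}, applied to $K/(1+s)$, lets us take $Y=I+O(s)$. Since $Y_{11}\le1/(1+s)$ and all $Y_{ii}\le1$,
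\[
\det Y=\prod_iY_{ii}+O(s^2)\le1-s+O(s^2).
\]
Therefore $\nu(K)\ge(n-1)s/n-O(s^2)$, which proves the second formula.
\end{proof}

\begin{corollary}[Dimensions two and three]
Let $r_n(t)$ be the supremum of $\min\{d(K),d(K^\circ)\}$ over all origin-symmetric convex bodies $K\subset\mathbb R^n$ with $\VM(K)\le(1+t)4^n/n!$. As $t\downarrow0$,
\[
r_2(t)=(2+o(1))\,t,\qquad r_3(t)=(6+o(1))\,t.
\]
\end{corollary}

\begin{proof}
For $n=2,3$ one has $\cD\ge0$, with equality only for linear images of $\cC_n$ and $\cO_n$ \cite{Reisner,IS}. Compactness of the Banach--Mazur space gives $r_n(t)\to0$. The upper bounds now follow from Theorem~\ref{thm:main} applied to $K$ or $K^\circ$. The first two families above give the lower bounds.
\end{proof}

\section{Conclusion and open problems}

For $n\ne3$, the least Mahler increment per unit of Banach--Mazur distance is reached by truncating two opposite vertices. In dimension three it is cheaper to fold two opposite squares. On the radial stratum with $n\ge4$, the only optimal motion pushes one antipodal pair of vertices inwards. The following questions are not settled here.

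\begin{enumerate}
\item Find the optimal local constant at Hanner polytopes other than $\cC_n$ and $\cO_n$. Is it always at least $2^{1-n}$ when $n\ge4$?
\item Find the largest radius on which $\cD(K)\ge\frac12\kappa_nd(K)$. Theorem~\ref{thm:main} gives $1/(2500n^5)$, and we do not claim that the exponent is optimal.
\item Find the exact constants for the Euclidean metric $d_{GL}$ of \cite{JC}.
\end{enumerate}

\appendix

\section{The pocket inequality on the three-cube}\label{app:three}

We prove $J_\mu(f)\le\Phi(f)$ for $m=3$, the case of Theorem~\ref{thm:pocket} needed in dimension four. We omit the argument $f$. After subtracting an affine function,
\[
f(q)=\alpha_1q_2q_3+\alpha_2q_1q_3+\alpha_3q_1q_2+\beta q_1q_2q_3\qquad(q\in Q_3).
\]

\subsection{Reduction to pairs of vertices}

The vertex sums of $f$ vanish on the cube and on each facet. So $\int_{\cC_3}f=-\Phi$, and by Lemma~\ref{lem:elem}(d) the integral over the facet $\{x_i=\sigma\}$ is at most $-\frac43|\alpha_i+\sigma\beta|$. Insert this in Lemma~\ref{lem:elem}(b) at $x=\bar\mu$. The distances to the facets are affine in $x$, so
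\begin{equation}\label{eq:psi}
J_\mu\le\frac\Phi2+\int\psi\,d\mu,\qquad\psi(q)=f(q)-\frac13\sum_i|\alpha_i-q_i\beta|.
\end{equation}
The subtracted term is $\frac1{12}$ of the sum of the absolute mixed differences on the facets missing $q$. Hence $\psi$ is compatible with the symmetries of the cube. For vertices $v,w$ put
\[
E_v(w)=2\psi(v)+\psi(w),\qquad R_v(w)=\tfrac14\bigl(f(w)-L_v(w)\bigr).
\]

\begin{lemma}[Pair bounds]\label{lem:pairs}
Let $B_v=\frac3{16}\max\{\Phi-\Gamma_v,0\}$. Then $E_v(w)\le8B_v$ for $w\ne v$, and $E_v(w)+R_v(w)\le12B_v$ for every $w$.
\end{lemma}

\begin{proof}
Take $v=u$ and drop the index. Cut the cube into the four corners at the vertices with $q_1q_2q_3=1$ and the central tetrahedron. Affine interpolation on the five pieces gives $\Phi-\Gamma_u\ge\frac{16}3\beta$. Next, \eqref{eq:antipodal} and $2f(0)\le f(1,1,-1)+f(-1,-1,1)$ give $\Phi-\Gamma_u\ge\frac83(\alpha_1+\alpha_2)$, and likewise for the other pairs. With $A=\alpha_1+\alpha_2+\alpha_3$ and $S=\alpha_1+\alpha_2$, it follows that
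\[
\beta\le B,\qquad A\le3B,\qquad S+2\alpha_3\le4B.
\]
Up to permutations there are four vertices $w$ to check. In the middle two cases we use $|\alpha_1-\beta|+|\alpha_2-\beta|\ge|S-2\beta|$.

If $w=u$, then $R=0$ and $E\le3(A+\beta)\le12B$.

If $w=(1,1,-1)$, then $R=0$ and
\[
E\le S+3\alpha_3+\beta-\tfrac12|S-2\beta|\le\tfrac32(S+2\alpha_3)\le6B.
\]

If $w=(-1,-1,1)$, then $R=\alpha_3+\beta$ and
\[
E\le S+3\alpha_3+3\beta-|\alpha_3-\beta|-\tfrac12|S-2\beta|
\le S+2\alpha_3+4\beta-\tfrac12|S-2\beta|.
\]
Hence $E\le8B$ and $E+R\le\frac32(S+2\alpha_3)+4\beta\le10B$.

If $w=-u$, then $R=A+\beta\le4B$ and $E\le3A+\beta-\frac13\sum_i|\alpha_i+\beta|\le\frac83A\le8B$.
\end{proof}

\subsection{Completion of the proof}

Suppose first that all atoms of $\mu$ have mass at most $\frac23$. Then $\mu$ is a convex combination of measures $\frac23\delta_v+\frac13\delta_w$ with $v\ne w$, where $\delta_v$ now denotes a point mass. For each of them the integral of $\psi$ is $\frac13E_v(w)\le\frac83B_v\le\frac12\Phi$. So \eqref{eq:psi} gives $J_\mu\le\Phi$.

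Otherwise $\mu=\frac23\delta_v+\frac13\mu'$ for a vertex $v$ and a probability measure $\mu'$, and $\bar\mu\in\Delta_v$. Inequality \eqref{eq:psi} and Lemma~\ref{lem:elem}(c) give, respectively,
\[
J_\mu\le\frac\Phi2+\frac13\int E_v\,d\mu',\qquad
J_\mu\le3\Gamma_v+\frac43\int R_v\,d\mu'.
\]
If $B_v=0$, then $E_v\le0$ by Lemma~\ref{lem:pairs}, since $R_v(v)=0$, and the first bound suffices. If $B_v>0$, add four times the first bound to the second. Lemma~\ref{lem:pairs} yields
\[
5J_\mu\le2\Phi+3\Gamma_v+16B_v=5\Phi.
\]
This completes the proof of Theorem~\ref{thm:pocket}.\qed

\end{document}
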